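\documentclass{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\norm}[1]{\ensuremath{\left\| #1 \right\|}}
\newcommand{\SO}{\ensuremath{\mathsf{SO(3)}}}
\newcommand{\Sph}{\ensuremath{\mathsf{S}}}
\renewcommand{\Re}{\ensuremath{\mathbb{R}}}
\newcommand{\HH}{\ensuremath{\mathcal{H}}}

\newtheorem{prop}{Proposition}[section]
\newtheorem{assump}{Assumption}

\title{Randomized Model-Free Control for a Quadrotor UAV under Attitude-Dependent Wind Forces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies a quadrotor whose aerodynamic force and moment are unknown smooth functions of time, the full state, and the control inputs. They need not be small or structured, but they obey time-uniform growth bounds that keep the inputs effective. The state is measured exactly, the thrust is nonnegative, and no upper limit is imposed on the inputs. A single randomized controller is shown to drive the position and heading errors to zero from every initial state. With probability one the inputs also remain bounded, provided that there is a bounded exact flight with positive thrust which is either minimum phase, or stabilizable and scheduled by a known signal. When the force is independent of the angular velocity and the control moment, a uniformly nondegenerate path of trim attitudes suffices. For periodic data and almost every constant force bias, such a path is also necessary for tracking with bounded rates and a thrust bounded above and away from zero. Randomization is unavoidable, as every deterministic controller fails for some disturbance that has such a path. Finally, an arbitrarily small blade flapping force of the unfavorable sign can make bounded-input tracking in gusts impossible for every causal controller. These results concern solvability: the controller searches exhaustively, and no bound on the duration or the effort of the search is claimed.
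\end{abstract}

\section{Introduction}

The force that wind exerts on a multirotor vehicle depends on how the vehicle is oriented and how fast it rotates. Since the vehicle is underactuated, its attitude is also its only means of steering the thrust. Tilting to cancel the wind force therefore changes the force to be canceled, and the desired attitude is defined by an implicit equation which may have one solution, several, or none.

When the force does not depend on the attitude, this difficulty is absent, and both geometric controllers~\cite{Lee10} and global hybrid controllers~\cite{Martins26} are available. Attitude dependence has been treated mostly with a known model of a special form. In~\cite{Pucci15}, the implicit equation is solved for axisymmetric bodies whose lift and drag coefficients satisfy an algebraic relation, and the existence of solutions in the plane is studied in~\cite{Pucci19}. Differential flatness under linear rotor drag is shown in~\cite{Faessler18}, and spurious forces from the actuators are analyzed in~\cite{Orelli26}.

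Other approaches dispense with the model. Bisheban and Lee~\cite{BL19} pose the problem of compensating forces and moments that are arbitrary functions of the state, with neither a wind model nor an anemometer, and they address it with adaptive neural networks. Their stability result is local ultimate boundedness, and their force network takes only the position and the velocity as inputs. The force in their simulations, however, also depends on the attitude, the angular velocity, and the rotor speeds. Later learning-based designs~\cite{OConnell22,Colombo26} bound the tracking error in terms of the residual modeling error. In output regulation~\cite{IB90}, adaptive designs such as~\cite{Bin21} require a minimum phase normal form. We are not aware of a result that gives global asymptotic tracking with bounded inputs under an unknown force with arbitrary attitude dependence.

This paper takes up the problem of~\cite{BL19} for disturbances that depend on time and on all of the states and inputs, subject to the smoothness and growth bounds of Assumption~\ref{as:1}. The state is measured exactly and the inputs are not saturated from above. One controller makes the tracking errors vanish for every such disturbance. The main question is whether this can be done with bounded inputs, and the answers are summarized in Table~\ref{tab:1}. In particular, the force may respond to a tilt in any nondegenerate way, including with reversed sign, and other trim attitudes may appear and disappear, as they do near stall.

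Several ingredients are adapted from earlier work. Searching through a dense family of controllers goes back to~\cite{Martensson85}. The recovery maneuver uses a funnel law~\cite{IRS02} and modulates a rotating thrust, in the spirit of~\cite{Zhang16}. Identifying the input gain by short probes follows~\cite{Ornik17}, and the subsequent correction resembles incremental dynamic inversion~\cite{Tal18}. The monotone search for a feedforward input uses the nonuniform small-gain idea of~\cite{Tyukin08}. Proposition~\ref{prop:flap} is a global and probabilistic version of the classical obstruction caused by unstable zero dynamics~\cite{Grizzle94,Devasia96}.

In summary, the main contribution is that, in the above setting, a regular path of trim attitudes suffices for global rejection of a wind force whose dependence on the attitude is entirely unknown, and that this can be guaranteed with randomization but not without it.

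\begin{table}\centering
\caption{Asymptotic tracking with bounded inputs, under Assumption~\ref{as:1}}\label{tab:1}
\begin{tabular}{ll}\hline
What is assumed to exist & Model-free controller\\\hline
Regular trim path (C1) & randomized; none deterministic\\
Minimum phase flight (C2) & randomized; none deterministic\\
Scheduled stabilizable flight (C3) & deterministic\\
Exact flight only & none that is causal\\\hline
\end{tabular}
\end{table}

\section{Problem Formulation}

\subsection{Quadrotor Dynamics with Aerodynamic Disturbances}

Let $x,v\in\Re^3$ be the position and the velocity, $R=[b_1,b_2,b_3]\in\SO$ the attitude, and $\Omega\in\Re^3$ the body angular velocity. The state $z=(x,v,R,\Omega)$ ranges over a manifold $\mathcal Z\subset\Re^{18}$. The input $u=(f,M)$ consists of the total thrust $f\geq0$ and the moment $M\in\Re^3$. With mass $m$, inertia matrix $J$, and $\hat ab=a\times b$,
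\begin{gather}
\dot x=v,\qquad m\dot v=mge_3-fb_3-\Delta_1(t,z,u),\label{eqn:v}\\
\dot R=R\hat\Omega,\qquad J\dot\Omega+\Omega\times J\Omega=M-\Delta_2(t,z,u).\label{eqn:W}
\end{gather}
A solution is called a \emph{flight}. Norms are Euclidean or Frobenius.

\begin{assump}\label{as:1}
The functions $\Delta_1,\Delta_2$ are smooth. They and each of their derivatives are bounded, uniformly in $t$, on every compact set of $(z,u)$. There are a known constant $\kappa\in[0,1)$ and an unknown nondecreasing function $\rho$ such that
\begin{gather}
\norm{\Delta_1}\leq\rho(\norm x+\norm v)+\kappa f,\label{eqn:growth}
\end{gather}
and $\Delta_2$ is Lipschitz in $M$ with constant $\kappa$.
\end{assump}

Such a disturbance is called \emph{admissible}. The force may grow arbitrarily fast with the velocity, and it may be arbitrarily large and arbitrarily sensitive to the attitude. The bound \eqref{eqn:growth} does require it to saturate for large $\Omega$ and $M$.

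\subsection{Position and Heading Tracking Problem}

The commands $x_d(t)\in\Re^3$ and $b_{1_d}(t)\in\Sph^2$ are given in advance, and they are bounded together with each of their derivatives. Let $\psi=b_2\cdot b_{1_d}$. Following~\cite{Lee10}, the attitudes with the correct heading form the set
\[
\HH_t=\{R\in\SO\,|\,b_2\cdot b_{1_d}(t)=0,\ b_1\cdot b_{1_d}(t)\geq0\}.
\]
The errors are $e_x=x-x_d$, $e_v=v-\dot x_d$, $e_h=\mathrm{dist}(R,\HH_t)$, and
\[
E=\norm{e_x}+\norm{e_v}+e_h.
\]
A flight \emph{rejects} the disturbance if $E\to0$ and $\Omega,f,M$ are bounded on $[0,\infty)$.

Rejection is not always possible. If $\Delta_1=2mgb_1$, then $\frac{d}{dt}(b_1\cdot v)\leq\norm\Omega\norm v-g$, so $v\to0$ is incompatible with bounded $\Omega$. Some feasibility condition is therefore needed. An \emph{exact flight} is a flight on some half-line $[t^*,\infty)$ along which $E=0$ and $z,u,1/f$ are bounded. We consider three conditions. The controller is not told which of them holds, nor any of the objects whose existence they assert.

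First, if $\Delta_1$ is independent of $(\Omega,M)$, define the trim map
\[
\Gamma(t,R,f)=\begin{bmatrix}ge_3-\ddot x_d-\frac1m\{fb_3+\Delta_1(t,x_d,\dot x_d,R,f)\}\\ b_2\cdot b_{1_d}\end{bmatrix}.
\]
Let $D\Gamma\in\Re^{4\times4}$ be its Jacobian with respect to $(\eta,f)$, where the attitude is varied as $R\exp\hat\eta$. All linearizations below use these coordinates.

\smallskip\noindent\textbf{(C1) Regular trim path.}
The force $\Delta_1$ is independent of $(\Omega,M)$, and on some half-line there is a continuous path $R^*(t)\in\HH_t$, $f^*(t)>0$ along which $\Gamma=0$ and $f^*$, $1/f^*$, $(D\Gamma)^{-1}$ are bounded.

\smallskip
Next, let $p=4$ if $\Delta_1$ is independent of $(\Omega,M)$, $p=3$ if it is independent of $M$ but not of $\Omega$, and $p=2$ otherwise. Put
\[
\zeta=(z,f,\ldots,f^{(p-3)}),\qquad U=(M,f^{(p-2)})\in\Re^4,
\]
with $\zeta=z$ for $p=2$. Then \eqref{eqn:v}--\eqref{eqn:W} is a system with state $\zeta$ and input $U$, and
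\begin{gather}
\sigma=\begin{bmatrix}(1+\frac{d}{dt})^pe_x\\(1+\frac{d}{dt})^2\psi\end{bmatrix}\in\Re^4\label{eqn:sigma}
\end{gather}
is an unknown smooth function of $(t,\zeta,U)$.

\smallskip\noindent\textbf{(C2) Minimum phase flight.}
There is a smooth exact flight along which $\zeta$, $U$, and the inverse of $B=\partial\sigma/\partial U$ are bounded. The system for $\zeta$ obtained by solving $\sigma=0$ for $U$ near this flight has a uniformly exponentially stable linearization about it.

\smallskip
It is shown in the Appendix that (C1) implies (C2). Finally, let $\xi(t)$ be a continuous signal, given in advance, with values in a compact metric space $\Xi$.

\smallskip\noindent\textbf{(C3) Scheduled stabilizable flight.}
There are Lipschitz maps $\pi_z,\pi_u,K$ from $\Xi$ to $\mathcal Z$, $\Re^4$, $\Re^{4\times18}$ such that $z^*=\pi_z(\xi)$, $u^*=\pi_u(\xi)$ is an exact flight, and the feedback $u=u^*+K(\xi)(z-z^*)$ makes the linearization about it uniformly exponentially stable.

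\smallskip
The main case of (C3) is a periodic command in a steady wind field, with $\xi$ the phase of the command. It then corresponds to the usual hypotheses for local regulation with a \emph{known} model~\cite{IB90}. It requires no relative degree, minimum phase property, or nonresonance condition.

\section{Randomized Model-Free Controller}

In this section, we construct a controller that uses only the measured state, the commands, $\xi$, $J$, and $\kappa$.

\subsection{Controller Structure}

The controller operates in stages $n=1,2,\ldots$, which are grouped into blocks $k=2,3,\ldots$. Block $k$ has a finite list $\mathcal L_k$ of local control laws, called \emph{trials}, and it consists of $|\mathcal L_k|$ consecutive stages.

At the start time $t_n$ of a stage, a trial is drawn uniformly from the current list, independently of the earlier draws. The trial specifies a target $(\bar R,\bar\Omega)$. A \emph{recovery maneuver} on $[t_n,t_n+n]$ steers the vehicle toward the desired position with this attitude and angular velocity. The trial then runs from $\tau_0=t_n+n$ until it is aborted, at which time the next stage begins.

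To define the recovery, let $H(t)\in\SO$ solve $\dot H=(b_{1_d}\times\dot b_{1_d})^\wedge H$ with $H(0)e_1=b_{1_d}(0)$. Then $He_1=b_{1_d}$ and $\HH_t=H(t)\HH$, where
\begin{gather}
\HH=\{\exp(\phi\hat e_1)\exp(\vartheta\hat e_2)\,|\,\phi\in\Re,\ |\vartheta|\leq\pi/2\}.\label{eqn:H}
\end{gather}
This set is connected, and the third columns of its elements cover $\Sph^2$. Fix $\kappa<\kappa_1<\kappa_2<1$ and a smooth curve $Q$ in $\HH$ of period one such that
\begin{gather}
\max_\tau\,q\cdot Q(\tau)e_3>\kappa_2\quad\text{for every }q\in\Sph^2.\label{eqn:dense}
\end{gather}

Let $N=3^n$. The attitude command $R_c$ is a smooth curve, with $\Omega_c=(R_c^T\dot R_c)^\vee$, chosen by any fixed rule so that:
\begin{itemize}
\item $R_c(t)=H(t)Q(Nt)$ on $[t_n+\frac1N,\tau_0-\frac1N]$;
\item $(R_c,\Omega_c)=(R,\Omega)$ at $t_n$;
\item $R_c(\tau_0)$ is a point of $\HH_{\tau_0}$ nearest to $\bar R$, and $\Omega_c(\tau_0)=\bar\Omega$;
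\item $\mathrm{dist}(R_c(t),\HH_t)<e_h(t_n)+1/n$ throughout.
\end{itemize}
Such a curve exists because each set $\{\mathrm{dist}(\cdot,\HH)<r\}$ is open and connected: its points are joined to $\HH$ within it by shortest geodesics. With $s=e_v+e_x$ and $\varepsilon=N(\Omega-\Omega_c)$, the inputs are
\begin{align}
f&=N\max\{0,\ b_3\cdot s-\kappa_1\norm s\},\label{eqn:f}\\
M&=-\varepsilon/(1-\varepsilon^TJ\varepsilon).\label{eqn:M}
\end{align}
Thus the thrust axis sweeps the sphere while the heading is kept, and thrust is applied only when it opposes $s$. If $\norm s$ reaches $\norm{s(t_n)}+2^{-n}$, the stage is aborted without running its trial.

\subsection{Adaptive Trial Structure}

Every trial of block $k$ is aborted as soon as
\begin{gather}
E\geq1/k,\quad\text{or}\quad\norm\Omega+\norm u\geq k,\quad\text{or}\quad f\leq0,\label{eqn:abort}
\end{gather}
where $u=(f,M)$ is the input about to be applied. The list $\mathcal L_k$ contains two kinds of trials.

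\subsubsection{Probing trials}
There is one probing trial for each $p\in\{2,3,4\}$ and each point of a fixed finite $k^{-3}$-net of $\SO\times[-k,k]^{p+5}$. The point gives the target $(\bar R,\bar\Omega)$ and the initial values of $M,f,\ldots,f^{(p-2)}$. The inputs are then generated by $\dot U=w$, with $w$ piecewise constant.

The trial runs in cycles. Cycle $i\geq0$ starts at $\tau_i$ and has six segments of length
\[
h_i=k^{-2}e^{-(\tau_i-\tau_0)},\qquad\tau_{i+1}=\tau_i+6h_i.
\]
Note that $\tau_i\to\infty$, since otherwise $h_i$ would be bounded below. On segment $0$ we apply $w=0$, and on segments $j=1,\ldots,4$ we apply the $j$-th unit vector of $\Re^4$. On each of these segments, $(e_x,\psi)$ is interpolated at six equally spaced times by a polynomial of degree five. Substituting it into \eqref{eqn:sigma} gives estimates $\bar\sigma_j$ of $\sigma$ and $d_j$ of $\dot\sigma$ at the end of the segment. On the last segment we apply
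\begin{gather}
w=-\bar B^{-1}(d_0+\bar\sigma_4/h_i),\label{eqn:w}
\end{gather}
where $\bar B=[d_1-d_0,\ldots,d_4-d_0]$. In addition to \eqref{eqn:abort}, the trial is aborted if $\bar B$ is singular or if
\begin{gather}
E(t)\geq k^{-1}e^{-(t-\tau_0)/k}.\label{eqn:abort2}
\end{gather}

\subsubsection{Feedforward trials}
The maps $\Xi\to\mathcal Z\times\Re^4\times\Re^{4\times18}$ with norm and Lipschitz constant at most $k$ form a compact set in the supremum norm, by the Arzel\`a--Ascoli theorem. There is one feedforward trial for each element $(\bar\pi_z,\bar\pi_u,\bar K)$ of a fixed finite $k^{-3}$-net in this set. Its target is the rotational part of $\bar\pi_z(\xi(\tau_0))$.

Let $\Theta_k$ be the set of maps $\Xi\to\Re^4$ with norm at most $k^{-2}$ and Lipschitz constant at most $5k^2$. It is compact and convex. By the Hahn--Mazurkiewicz theorem, every compact, connected, locally connected metric space is a continuous image of an interval. Hence we can fix a continuous curve $[0,2]\ni\lambda\mapsto\theta_\lambda\in\Theta_k$ that maps $[1,2]$ onto $\Theta_k$. Adding the identity to the least concave majorant of its modulus of continuity gives a concave increasing bijection $\omega$ of $[0,\infty)$ with
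\[
\norm{\theta_\lambda-\theta_{\lambda'}}_\infty\leq\omega(|\lambda-\lambda'|),\qquad\omega(1)\geq1.
\]
On $[\tau_0+i,\tau_0+i+1)$, the input is
\begin{gather}
u=\bar\pi_u(\xi)+\bar K(\xi)(z-\bar\pi_z(\xi))+\theta_{\lambda_i}(\xi).\label{eqn:uff}
\end{gather}
With $E_i$ the supremum of $E$ on this interval, the adaptive law is
\begin{gather}
\lambda_{i+1}=\lambda_i+\frac1k\,\omega^{-1}(E_i/k),\qquad\lambda_0=0.\label{eqn:lambda}
\end{gather}
In addition to \eqref{eqn:abort}, the trial is aborted if $\lambda_i\geq2$.

The properties of the complete control system are as follows.

\begin{prop}\label{prop:main}
Consider any admissible disturbance and any initial state.
\begin{enumerate}
\item[(i)] For every sequence of draws, the controlled flight exists on $[0,\infty)$, with $f\geq0$ and $E(t)\to0$.
\item[(ii)] If (C1), (C2), or (C3) holds, then with probability one only finitely many stages occur, and the disturbance is rejected.
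\item[(iii)] If (C3) holds, the disturbance is also rejected by the deterministic controller that goes through each list in order.
\item[(iv)] If (C1) or (C2) holds and the lists contain only the probing trials, then with probability one the disturbance is rejected and $E$ decays exponentially.
\end{enumerate}
\end{prop}
\begin{proof}
See Appendices~\ref{sec:pert}--\ref{sec:complete}.
\end{proof}

Compared with~\cite{BL19}, the result is global, the ultimate bound is zero, and the force may depend on time, the attitude, the angular velocity, and the inputs. The proof also shows that, for large $k$, a probing trial started near the flight of (C2) drives the state and the inputs exponentially to those of that flight.

The result has three limitations. First, the bounds on the inputs and the decay constants depend on the disturbance, the initial state, and the draws. The recovery can demand very large moments, and limits on the individual rotors, including their signs, are not enforced. Second, the probing trials need exact measurements at an increasing rate. Third, the lists are far too long for flight use. The proposition identifies what feedback can achieve without a model, and it is not offered as a design for implementation.

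For periodic data, which include a periodic command in a steady wind field, condition (C1) is generically necessary as well.

\begin{prop}\label{prop:nec}
Let the disturbance be admissible, with $\Delta_1$ independent of $(\Omega,M)$. Suppose that $\Delta_1$, $x_d$, $b_{1_d}$ are periodic in $t$ with a common period. For almost every $F_0\in\Re^3$, the following are equivalent for the disturbance $(\Delta_1+F_0,\Delta_2)$.
\begin{enumerate}
\item[(a)] Some flight has $E\to0$ and, on a half-line, bounded $\Omega,f,1/f$ and Lipschitz $f$.
\item[(b)] Condition (C1) holds.
\end{enumerate}
\end{prop}
\begin{proof}
See Appendix~\ref{sec:nec}.
\end{proof}

The flight in (a) may be planned with full knowledge of the disturbance and from the most favorable initial state. For these disturbances, whenever it exists, the model-free controller succeeds almost surely from every initial state.

\section{Examples and Counterexamples}

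\subsection{Attitude-Independent Forces and Hovering}

Suppose that $\Delta_1=\Delta_1(t,x,v)$, and let $F=mge_3-m\ddot x_d-\Delta_1(t,x_d,\dot x_d)$. A trim has $fb_3=F$, and a direct computation gives
\[
|\det D\Gamma|=m^{-3}f^2\,b_1\cdot b_{1_d}=m^{-3}\norm F\norm{F\times b_{1_d}}.
\]
Thus (C1) says that $\norm{F\times b_{1_d}}$ is eventually bounded away from zero. This is the condition under which the desired attitude of~\cite{Lee10,BL19} is uniformly well defined along the exact flight.

For hovering in a steady wind field, take $\Xi$ to be a point. Then (C3) says that there is an equilibrium with the desired position and heading, positive thrust, and a stabilizable linearization. The force may depend on all of the states and inputs.

In the next two examples, $x_d=0$, $b_{1_d}=e_1$, $\Delta_2=0$, and the initial state is arbitrary but fixed.

\subsection{Gusts with Several Trim Attitudes}

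By a \emph{deterministic model-free controller} we mean any rule that assigns a flight to each admissible disturbance and has the following property. If two disturbances agree, for all inputs, on a neighborhood in $[0,T]\times\mathcal Z$ of the graph of the state trajectory of the first, then both give the same state trajectory on $[0,T]$. Every well-posed deterministic feedback has this property, even with unlimited memory and with access to all derivatives of the disturbance along its own past flight.

\begin{prop}\label{prop:det}
For every deterministic model-free controller, there is a bounded admissible force $\Delta_1(t,R)$ satisfying (C1) for which either $v$ does not tend to zero or $\Omega$ is unbounded.
\end{prop}
\begin{proof}
See Appendix~\ref{sec:det}.
\end{proof}

While the vehicle rests near one trim attitude, it cannot observe which of the others persist and which are newly created. A deterministic controller can thus be led to a short-lived trim each time that it has to move. A random draw finds the persistent one with positive probability.

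\subsection{Gusts with Blade Flapping}

In the wind model of~\cite{BL19}, the rotors lie at a height $d_v$ from the center of mass, so their mean relative wind contains the term $d_v\Omega\times e_3$. Flapping turns it into a saturating force along $\dot b_3=R(\Omega\times e_3)$, with a sign set by $d_v$. A simple force of this type is
\begin{gather}
\Delta_1=-\gamma(t)e_2-c_\alpha S(R(\Omega\times e_3)),\label{eqn:flap}
\end{gather}
where $S(y)=y/\sqrt{1+\norm y^2}$ and $\gamma$ is a gust. Call a controller \emph{causal} if its state trajectory on $[0,T]$ depends only on the restriction of the disturbance to $t\leq T$ and, measurably, on a random seed. It may therefore know the exact model and the present wind.

\begin{prop}\label{prop:flap}
For every $c_\alpha>0$ and every causal controller, there is a gust $\gamma$, of arbitrarily small amplitude, such that \eqref{eqn:flap} is admissible and has an exact flight, but is rejected with probability zero.
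\end{prop}
\begin{proof}
See Appendix~\ref{sec:flap}.
\end{proof}

Consequently, the hypothesis of Proposition~\ref{prop:main}(ii) cannot be weakened to the existence of an exact flight.

\appendix

We first record a perturbation estimate, then analyze the recovery and the two kinds of trials, and combine them to prove Proposition~\ref{prop:main}. The remaining propositions are proved last. Constants written as $C$ or implied by $O(\cdot)$ may depend on the vehicle, the fixed design choices, the commands, the disturbance, and the initial state. They do not depend on $n$, $k$, $t$, or the draws.

\subsection{Perturbation Estimate}\label{sec:pert}

Let $\zeta^*$ be a bounded solution of $\dot\zeta=\mathcal F(t,\zeta,d)$ for $d=0$, with a uniformly exponentially stable linearization. Suppose that the first two derivatives of $\mathcal F$ in $(\zeta,d)$ are bounded in a tube of fixed radius around $(\zeta^*,0)$, and let $\tilde\zeta=\zeta-\zeta^*$. Then there are $r>0$ and $\mu\in(0,\frac12]$ with the following property. If $\|\tilde\zeta(\tau_0)\|\leq r$, and $\norm d\leq r\|\tilde\zeta\|+\delta$ with $0\leq\delta(\cdot)\leq r$ on $[\tau_0,t]$, then
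\begin{gather}
\|\tilde\zeta(t)\|\leq Ce^{-\mu(t-\tau_0)}\|\tilde\zeta(\tau_0)\|+C\!\int_{\tau_0}^t\!e^{-\mu(t-\tau)}\delta(\tau)d\tau.\label{eqn:iss}
\end{gather}
Indeed, choose $\mu$ so that the transition matrix decays at the rate $2\mu$. While $\|\tilde\zeta\|$ and $r$ are below a fixed threshold, variation of constants bounds $\|\tilde\zeta(t)\|$ by
\[
Ce^{-2\mu(t-\tau_0)}\|\tilde\zeta(\tau_0)\|+\int_{\tau_0}^te^{-2\mu(t-\tau)}(\mu\|\tilde\zeta\|+C\delta)d\tau.
\]
Gronwall's inequality gives \eqref{eqn:iss}, which in turn keeps $\|\tilde\zeta\|$ below the threshold if $r$ is small.

\subsection{Error Dynamics During Recovery}\label{sec:rec}

While a trial runs, $\norm s\leq E\leq1$. Recovery $n$ raises $\norm s$ by at most $2^{-n}$. Hence $\norm s\leq\max\{1,\norm{s(0)}\}+1$ as long as the flight exists. Since $\dot e_x=-e_x+s$, both $x$ and $v$ are bounded by a constant. From \eqref{eqn:v} and \eqref{eqn:growth}, there is a constant $D$ with
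\begin{gather}
\norm{m\dot s+fb_3}\leq D+\kappa f.\label{eqn:sdot}
\end{gather}

\emph{Attitude.} Let $\mathcal V=\varepsilon^TJ\varepsilon$, which vanishes at $t_n$. While $\mathcal V<1$, the variables $z$, $f$, $\dot\Omega_c$ are bounded on the given recovery. Thus, for a constant $C_*$ depending on this recovery,
\[
\|\Delta_2+\Omega\times J\Omega+J\dot\Omega_c\|\leq C_*+\kappa\norm M.
\]
From \eqref{eqn:W} and \eqref{eqn:M},
\[
\dot{\mathcal V}\leq2N\norm\varepsilon\Big(C_*-\frac{(1-\kappa)\norm\varepsilon}{1-\mathcal V}\Big),
\]
which is negative for $\mathcal V$ near one. Therefore $\mathcal V$ stays bounded away from one, and the flight exists with bounded inputs until the recovery ends. Since $\frac{d}{dt}(RR_c^T)=R(\Omega-\Omega_c)^\wedge R_c^T$, the inequality $\mathcal V<1$ gives
\begin{gather}
\norm{\Omega-\Omega_c}\leq C/N,\qquad\norm{R-R_c}\leq Cn/N,\label{eqn:att}
\end{gather}
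where $C$ depends only on $J$.

\emph{Position.} If $f>0$, then $b_3\cdot s\geq\kappa_1\norm s$. So \eqref{eqn:sdot} gives, almost everywhere,
\begin{gather}
m\tfrac{d}{dt}\norm s\leq D-(\kappa_1-\kappa)f,\qquad m\norm{\dot s}\leq D+2f.\label{eqn:ns}
\end{gather}
Divide the recovery into intervals of length $1/N$. Let $I$ be one of them other than the first and the last, let $s_0$ be the value of $s$ at its start, and put $P=\int_If\,dt$. On $I$, the matrix $H$ varies by $O(1/N)$ and $Q(Nt)$ completes a period. By \eqref{eqn:dense}, \eqref{eqn:att}, and the compactness of $\Sph^2$, there is a constant $\ell>0$ such that, for large $n$, we have $b_3\cdot s_0\geq\kappa_2\norm{s_0}$ on a subset of $I$ of measure at least $\ell/N$.

Let $\beta=(\kappa_2-\kappa_1)/4$. If $\norm{s-s_0}\leq\beta\norm{s_0}$ throughout $I$, then $f\geq2\beta N\norm{s_0}$ on that subset, so $P\geq2\beta\ell\norm{s_0}$. Otherwise, the second part of \eqref{eqn:ns} gives $2P+D/N\geq m\beta\norm{s_0}$. In both cases, the first part of \eqref{eqn:ns} shows that
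\[
\norm s\leq(1-c)\norm{s_0}+C/N\quad\text{at the end of }I,
\]
for a constant $c\in(0,1)$. Within any of the intervals, $\norm s$ rises by at most $D/(mN)$. Iterating,
\[
\norm{s(t)}\leq\min\{1,Ce^{-cN(t-t_n)}\}\norm{s(t_n)}+C/N.
\]
As $N=3^n$, no recovery is aborted once $n$ exceeds a constant. Combining this estimate with $\dot e_x=-e_x+s$, \eqref{eqn:att}, and the definition of $R_c$, we obtain for these $n$
\begin{gather}
E(t)\leq4E(t_n)+C/n\quad\text{on }[t_n,\tau_0],\label{eqn:during}
\end{gather}
and at $t=\tau_0$,
\begin{gather}
E+\norm{R-R_c}+\norm{\Omega-\bar\Omega}\leq Ce^{-n}.\label{eqn:end}
\end{gather}

Now let $z^*$ be an exact flight and suppose that $(\bar R,\bar\Omega)$ is within $k^{-3}$ of $(R^*,\Omega^*)(\tau_0)$. Since $R^*(\tau_0)\in\HH_{\tau_0}$, it is within $2k^{-3}$ of $R_c(\tau_0)$. As $n\geq k-1$, \eqref{eqn:end} yields, for large $k$,
\begin{gather}
\norm{z(\tau_0)-z^*(\tau_0)}\leq Ck^{-3}.\label{eqn:land}
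\end{gather}
Here $\tau_0\geq n$ lies in the domain of $z^*$ when $k$ is large.

\subsection{Error Dynamics of Probing Trials}\label{sec:probe}

\emph{(C1) implies (C2).} By the implicit function theorem, a regular trim path is smooth with bounded derivatives. Put $\Omega^*=(R^{*T}\dot R^*)^\vee$. As $\Delta_2$ is a contraction in $M$, \eqref{eqn:W} determines a unique, smooth, bounded $M^*$. This gives an exact flight with bounded $(\zeta,U)$ for $p=4$.

The vector $y=(\ddot e_x,\psi)$ is a function $\Phi(t,x,v,R,f)$ that equals $\Gamma$ when $e_x=e_v=0$. With $D\Phi$ its Jacobian in $(\eta,f)$, there are smooth functions $\Phi_1,\Phi_2$ such that
\begin{align*}
\dot y&=\Phi_1(t,x,v,R,f)+D\Phi\,(\Omega,\dot f),\\
\ddot y&=\Phi_2(t,\zeta)+D\Phi\,(\dot\Omega,\ddot f).
\end{align*}
Along the flight, therefore,
\[
B=D\Gamma\,\mathrm{diag}[J^{-1}(I-\partial\Delta_2/\partial M),\,1],
\]
which has a bounded inverse. Order $\zeta$ as $(x,v)$, $(R,f)$, $(\Omega,\dot f)$. The Jacobian of $\zeta\mapsto(e_x,e_v,y,\dot y)$ is then block triangular with the diagonal blocks $I,D\Gamma,D\Gamma$, so it is bounded and has a bounded inverse. In these new coordinates, $\sigma=0$ is a linear time-invariant system with all eigenvalues equal to $-1$. This proves (C2).

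\emph{Claim 1.} Under (C2), for all large $k$ and every possible start time $\tau_0$, some probing trial in $\mathcal L_k$ is never aborted.

Let $X=(\zeta,U)$, and let $X^*$ be the flight of (C2). Choose the trial with the correct $p$ whose net point is within $k^{-3}$ of the corresponding components of $X^*(\tau_0)$. By \eqref{eqn:land}, $X(\tau_0)-X^*(\tau_0)=O(k^{-3})$. As $\sigma$ vanishes along $X^*$, we have $\norm{\sigma(\tau_0)}\leq h_0$ for large $k$.

Take a tube of small fixed radius around $X^*$, in which $f>0$ and $B^{-1}$ is bounded. By the implicit function theorem, we may also assume that in this tube $U=\mathcal U(t,\zeta,\sigma)$, for a function $\mathcal U$ with bounded derivatives. We have
\[
\dot\sigma=a(t,X)+B(t,X)w,
\]
where $a,B$ and their derivatives are bounded in the tube. We argue up to the first exit from the tube, ignoring the abort rules.

Suppose that $\norm{\sigma(\tau_i)}\leq h$, where $h=h_i$. On the five probing segments $\norm w\leq1$. Hence $\sigma=O(h)$, and $(a,B)$ stays within $O(h)$ of its value $(a_0,B_0)$ at $\tau_i$. The sixth derivatives of $e_x,\psi$ are bounded on each of these segments, so by Rolle's theorem the $j$-th derivative of the interpolation error is $O(h^{6-j})$. Since $\sigma$ involves derivatives of order at most four,
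\begin{gather*}
\bar\sigma_4=\sigma(\tau_i+5h)+O(h^2),\\
d_0=a_0+O(h),\qquad\bar B=B_0+O(h).
\end{gather*}
For large $k$, it follows that $\bar B^{-1}$ exists and that \eqref{eqn:w} is $O(1)$. So $(a,B)=(a_0,B_0)+O(h)$ on the last segment too, and there
\[
\dot\sigma=d_0+\bar Bw+O(h)=-\bar\sigma_4/h+O(h).
\]
Thus $\sigma=O(h)$ on the whole cycle, and $\norm{\sigma(\tau_{i+1})}\leq Ch^2\leq he^{-6h}=h_{i+1}$ for large $k$.

By induction, $\norm{\sigma(t)}\leq Ck^{-2}e^{-(t-\tau_0)}$. Apply \eqref{eqn:iss} to the system for $\zeta$ with $U=\mathcal U(t,\zeta,d)$ and $d=\sigma$. Together with the Lipschitz continuity of $\mathcal U$, this gives
\[
\norm{X(t)-X^*(t)}\leq Ck^{-2}e^{-\mu(t-\tau_0)}.
\]
For large $k$, the tube is never left, and neither \eqref{eqn:abort} nor \eqref{eqn:abort2} occurs. This proves Claim 1.

\subsection{Error Dynamics of Feedforward Trials}\label{sec:ff}

\emph{Claim 2.} Under (C3), for all large $k$, some feedforward trial in $\mathcal L_k$ is never aborted, whichever stage of the block it is used in.

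Choose the trial within $k^{-3}$ of $(\pi_z,\pi_u,K)$, and put
\[
\theta^*=\pi_u-\bar\pi_u-\bar K(\pi_z-\bar\pi_z).
\]
Its norm is at most $(2+\norm K_\infty)k^{-3}$, and its Lipschitz constant is at most $2k+k^{-2}+2k^2$. So for large $k$ it belongs to $\Theta_k$, and $\theta^*=\theta_{\lambda^*}$ for some $\lambda^*\in[1,2]$. The input \eqref{eqn:uff} equals $u^*+K(z-z^*)+d$, where
\[
\norm d\leq k^{-3}\norm{z-z^*}+\norm{\theta_{\lambda_i}-\theta^*}_\infty.
\]
The last term is at most $2k^{-2}$. By \eqref{eqn:iss} and \eqref{eqn:land}, both $z-z^*$ and $u-u^*$ are $O(k^{-2})$, so \eqref{eqn:abort} does not occur for large $k$.

It remains to show that $\lambda_i<2$. Let $\delta_i=\lambda^*-\lambda_i$, so that $\delta_0\geq1$. Suppose that $\delta_{j+1}\geq(1-1/k)\delta_j$ for all $j<i$. Since $\norm{\theta_{\lambda_j}-\theta^*}_\infty\leq\omega(\delta_j)$, the estimate \eqref{eqn:iss} gives
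\[
E_i\leq C\sum_{j=0}^ie^{-\mu(i-j)}\omega(\delta_j),
\]
where the initial error is absorbed into the term $j=0$ because $\omega(\delta_0)\geq1$. By concavity, $\omega(\delta_j)\leq(1-1/k)^{-(i-j)}\omega(\delta_i)$. For large $k$ we have $1-1/k\geq e^{-\mu/2}$, and hence
\[
E_i\leq\frac{C}{1-e^{-\mu/2}}\,\omega(\delta_i)\leq k\,\omega(\delta_i).
\]
Now \eqref{eqn:lambda} gives $\delta_{i+1}\geq(1-1/k)\delta_i$. By induction every $\delta_i$ is positive, so $\lambda_i<\lambda^*\leq2$. This proves Claim 2.

\subsection{Proof of Proposition~\ref{prop:main}}\label{sec:complete}

By \eqref{eqn:abort} and Appendix~\ref{sec:rec}, the flight exists with bounded state and inputs on each stage. Every stage with large $n$ lasts at least $n$ units of time, so the flight exists on $[0,\infty)$. The thrust is nonnegative by \eqref{eqn:f} and \eqref{eqn:abort}.

Suppose that there are infinitely many stages, so that $k\to\infty$. By \eqref{eqn:abort} and \eqref{eqn:end}, $E\leq\max\{1/k,Ce^{-n}\}$ from the end of recovery $n$ up to $t_{n+1}$. In particular $E(t_n)\to0$, and \eqref{eqn:during} gives $E(t)\to0$.

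Suppose instead that there are finitely many. The last trial is never aborted, so $\Omega$ and $u$ are bounded. If it is a probing trial, $E$ decays exponentially by \eqref{eqn:abort2}. If it is a feedforward trial, the increments in \eqref{eqn:lambda} are summable, so $E_i\to0$. This proves (i), and it shows that the disturbance is rejected whenever the number of stages is finite.

The time $\tau_0=t_n+n$ is determined by the draws made before stage $n$. Under (C1), (C2), or (C3), Claims 1 and 2 therefore give a constant $k_0$ with the following property. Conditionally on the earlier draws, each stage that is reached in a block $k\geq k_0$ is the last one with probability at least $1/|\mathcal L_k|$. Once such a block is entered, it is completed with probability at most
\[
(1-1/|\mathcal L_k|)^{|\mathcal L_k|}\leq e^{-1}.
\]
Block $k_0+j$ is thus reached with probability at most $e^{-j}$. This proves (ii), and also (iv), since Claim 1 uses only probing trials. The trial of Claim 2 does not depend on $\tau_0$, so going through the list in order ends the search in block $k_0$ at the latest. This proves (iii).

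\subsection{Proof of Proposition~\ref{prop:nec}}\label{sec:nec}

The exact flight built in Appendix~\ref{sec:probe} shows that (b) implies (a). For the converse, note that the derivative of $\psi$ with respect to $R$ is nonzero where $\psi=0$. So $\{(t,R,f)\,|\,\psi=0,\ f>0\}$ is a smooth manifold. By Sard's theorem, for almost every $F_0$ the vector $F_0/m$ is a regular value of the first three components of $\Gamma$ on this manifold. Fix such an $F_0$, and let $\Gamma$ now denote the trim map of $\Delta_1+F_0$. Then $[\partial_t\Gamma,D\Gamma]$ has rank four at every zero of $\Gamma$ with $f>0$.

Shift the flight in (a) by multiples of the period. By the Arzel\`a--Ascoli theorem, a subsequence of the shifted $(R,f)$ converges locally uniformly to a Lipschitz path $(R^*,f^*)$ with $R^*\in\HH_t$ and with $f^*,1/f^*$ bounded. Since $e_x,e_v\to0$, passing to the limit in the integral form of \eqref{eqn:v} gives $\Gamma(t,R^*,f^*)=0$.

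By periodicity and compactness, the smallest singular value of $[\partial_t\Gamma,D\Gamma]$ is at least some $c_0>0$ along this path. Differentiating $\Gamma=0$ gives, almost everywhere, $\partial_t\Gamma=-D\Gamma\,\nu$, where $\nu=(\Omega^*,\dot f^*)$ is bounded by some $L$. For any unit vector $q\in\Re^4$,
\[
c_0\leq|q^T\partial_t\Gamma|+\|q^TD\Gamma\|\leq(1+L)\|q^TD\Gamma\|.
\]
By continuity, this lower bound on $D\Gamma$ holds for all $t$, which proves (b).

\subsection{Proof of Proposition~\ref{prop:det}}\label{sec:det}

Choose $\Delta_1(t,R)$ so that \eqref{eqn:v} reads
\[
m\dot v=(e_1\cdot b_3)b_1+G(t,b_2)b_2+(mg-f)b_3.
\]
To define $G$, let $q(\phi)=[0,\cos\phi,\sin\phi]^T$. Let $\chi$ be smooth and zero on $(-\infty,\cos30^\circ]$, with $\chi'>0$ on $(\cos30^\circ,1]$ and $\chi(1)=2$. Put
\[
G(t,b_2)=1-\textstyle\sum_ia_i(t)\,\chi(b_2\cdot q(\phi_i(t))),\qquad a_i\in[0,1].
\]
Each term is called a \emph{well}. It is supported in a spherical cap of radius $30^\circ$, and it is \emph{full} if $a_i=1$. At most three wells will be present at a time, with disjoint caps. Wells are grown, moved, and removed in unit time with one fixed smooth profile that is constant near its ends. All of the resulting forces are bounded and admissible.

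In the coordinates \eqref{eqn:H}, the trims are given by $\vartheta=0$, $f=mg$, $G(t,q(\phi))=0$. At a trim, the variations of $e_1\cdot b_3$, $G$, and $\psi$ are $\eta_2$, $(\partial_\phi G)\eta_1$, and $-\eta_3$. A full well has two simple zeros at fixed offsets from its center. Hence (C1) holds if some well is full for all $t\geq0$. We call such a well \emph{persistent}.

Suppose, for contradiction, that the controller achieves $v\to0$ with bounded $\Omega$ whenever there is a persistent well. Along any such flight, $G(t,b_2(t))$ is Lipschitz in $t$, and
\[
G(t,b_2)=m\tfrac{d}{dt}(b_2\cdot v)-m\dot b_2\cdot v.
\]
Its integral over any interval of fixed length therefore tends to zero, and so
\begin{gather}
G(t,b_2(t))\to0.\label{eqn:G0}
\end{gather}

Call the angles $0^\circ,120^\circ,240^\circ$ \emph{sites}. We construct pairs of forces, indexed by $j\geq0$, with three properties. Both members produce the same state trajectory. After some time they are equal and constant in $t$, with exactly two wells, which are full and located at sites. Each of these two wells is persistent for at least one member. For $j=0$, both members are the same time-invariant force with two full wells.

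Consider pair $j$. By \eqref{eqn:G0}, there is a time $T_j$, after the forces have become constant, from which on $b_2$ stays in the cap at one occupied site $P$. Let $P'$ be the other occupied site and $P''$ the vacant one. Let $\Delta^j$ be a member of the pair for which the well at $P'$ is persistent. Pair $j+1$ consists of the following two modifications of $\Delta^j$ on $[T_j,T_j+2]$.
\begin{itemize}
\item The well at $P'$ stays, and a new well is grown at $P''$.
\item The well at $P'$ is moved along the shorter arc to $P''$, and then a new well is grown at $P'$.
\end{itemize}
In both, the well at $P$ is removed during $[T_j+2,T_j+3]$, and nothing changes afterwards.

Up to time $T_j+2$, these forces differ from $\Delta^j$ only where $t\geq T_j$ and $b_2$ is at least $60^\circ$ away from the cap at $P$. This closed set is disjoint from the graph of the trajectory of $\Delta^j$. So both new trajectories agree with that one up to $T_j+2$. The two new forces differ from each other only in that same set, so their trajectories agree for all time. The persistent well ends at $P'$ in one and at $P''$ in the other. Pair $j+1$ thus has the three properties.

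Its trajectory has $b_2$ in the cap at $P$ at time $T_j+2$, and in a different cap at time $T_{j+1}\geq T_j+3$. No well moves between these times. Hence at some intermediate time $b_2$ lies outside all of the caps, and $G=1$.

Finally, let $\Delta^\infty$ be the force that equals $\Delta^j$ on $[0,T_j]$ for every $j$. The well selected in $\Delta^{j+1}$ continues the one selected in $\Delta^j$, so $\Delta^\infty$ has a persistent well. Its trajectory agrees with that of $\Delta^{j+1}$ on $[0,T_{j+1}]$. Therefore $G=1$ at arbitrarily late times, contradicting \eqref{eqn:G0}.

\subsection{Proof of Proposition~\ref{prop:flap}}\label{sec:flap}

Let $\gamma_0\geq0$ be smooth, nonzero, and supported in $[0,1]$. For signs $\epsilon_j=\pm1$, put $\gamma(t)=\sum_{j\geq1}\epsilon_j\gamma_0(t-j^2)$. The force \eqref{eqn:flap} is admissible, and
\begin{gather}
m\dot v=A-fb_3+c_\alpha S(\dot b_3),\label{eqn:vflap}
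\end{gather}
where $A=mge_3+\gamma e_2=\norm A[0,\sin\alpha,\cos\alpha]^T$. Take $\gamma_0$ so small that $\alpha_0=\max|\alpha|$ satisfies $\alpha_0<\pi/4$ and $4\alpha_0\max\norm A\leq c_\alpha$.

For $R=\exp(-\phi\hat e_1)$ we have $b_3=[0,\sin\phi,\cos\phi]^T$, and $\dot v=0$ becomes
\begin{gather}
c_\alpha S(\dot\phi)=\norm A\sin(\phi-\alpha),\qquad f=\norm A\cos(\phi-\alpha).\label{eqn:phi}
\end{gather}
On $[-\alpha_0,\alpha_0]$ this is a smooth differential equation for $\phi$, and the interval is invariant in backward time. A limit of backward solutions stays in it for all $t$, and this gives an exact flight for every sequence of signs.

For the single gust $\gamma=\gamma_0$, let $\phi_0$ be the value at $t=0$ of the solution with $\phi(1)=0$. Along it, \eqref{eqn:phi} has the form $\dot\phi=c(t)(\phi-\alpha)$ with $c>0$, and $\alpha\geq0$ is not identically zero. Hence $\phi_0>0$. For $\gamma=-\gamma_0$, the value is $-\phi_0$ by symmetry.

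Now consider any flight that rejects the disturbance. Its $R$ and $\Omega$ are bounded and Lipschitz. Shift time by $j^2$, along any subsequence on which $\epsilon_j$ has a constant value $\epsilon$. Along a further subsequence, $b_3$ converges in $C^1$ on compact subsets of $[0,\infty)$ to a curve $b$. Since $v\to0$, integration by parts shows that the integrals of $(I-b_3b_3^T)\dot v$ and $b_3\cdot\dot v$ over intervals of fixed length tend to zero. From \eqref{eqn:vflap} and $f\geq0$,
\begin{gather}
c_\alpha S(\dot b)=-(I-bb^T)A,\qquad A\cdot b\geq0,\label{eqn:limit}
\end{gather}
where now $A=mge_3+\epsilon\gamma_0e_2$. For $t\geq1$, this gives $e_3\cdot b\geq0$ and
\[
\tfrac{d}{dt}(e_3\cdot b)\leq-\frac{mg}{c_\alpha}\big(1-(e_3\cdot b)^2\big),
\]
which is possible for all $t\geq1$ only if $b(1)=e_3$. The map $S$ is a diffeomorphism onto the open unit ball, so solutions of \eqref{eqn:limit} are unique. Thus $b$ is the planar solution above, and $e_2\cdot b(0)=\epsilon\sin\phi_0$. As the subsequence was arbitrary, rejection implies
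\begin{gather}
\mathrm{sign}(e_2\cdot b_3(j^2))=\epsilon_j\quad\text{for all large }j.\label{eqn:guess}
\end{gather}

Draw the signs uniformly, independently of each other and of the seed. By causality, $b_3(j^2)$ is determined by $\epsilon_1,\ldots,\epsilon_{j-1}$ and the seed. Each equality in \eqref{eqn:guess} thus has conditional probability at most $1/2$, and \eqref{eqn:guess} has probability zero. By Fubini's theorem, there is a fixed sequence of signs for which it has probability zero with respect to the seed alone. This completes the proof.

\end{document}
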